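# Broadcast Ordering Assignment for Multi-Robot Navigation on Periodically Parametrized Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinated guiding vector field (CGVF) of Hu, Zhang, Yao, Sun and Cao brings robots into a formation on a surface and leaves their ordering open. We ask whether an operator can choose this ordering through the two signals that all robots share, namely the virtual target and the propagation direction. We consider identical robots with common scalar gains on a smooth, doubly periodic surface, and let the two signals vary independently without an amplitude bound. For every team size and all positive gains, these four scalars steer almost every state arbitrarily close to any prescribed state in arbitrarily short time. Unless the parametrization is a product of two curves, we also determine the exceptional states: the virtual forces must be in balance, and all robots must be images of one another under symmetries of the parametrization. On an embedded torus in $\mathbb R^3$, a sufficiently narrow, generically oriented formation of three or more robots can moreover be reordered without physical collisions and within distance $O(1/k)$ of the surface, when the surface gain $k$ is large.

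## I. Introduction

Guiding vector fields lead a robot to a path or surface and then move it along. Treating the path parameter as a virtual coordinate removes the singular points of the field [2], and exchanging virtual coordinates lets a team keep prescribed offsets [3].

Ordering-flexible designs dispense with the offsets. On paths [4] and surfaces [1], the virtual coordinates are attracted to a common target and repel one another. No robot has an assigned place, and the transient decides who ends up where. A mission may later need a particular ordering, for instance to bring the robot with a certain sensor to the front. It is then natural to ask whether this can be arranged without addressing any robot and without adding a term to its controller.

Broadcast control offers several mechanisms for such tasks. Identical particles can be permuted by designed obstacles [5] or positioned by wall friction [6], and a collective can be deformed by a spatially affine input [7]. Systems with different parameters can be told apart by polynomials in those parameters [8]. The CGVF with equal gains has none of these resources.

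Geometric control theory treats identical systems directly. Finite ensembles of noninteracting points are controllable by generic driftless systems [9] and by certain explicit ones [10]. Recent work covers generic equivariant systems [11], mechanical Hamiltonian flows [12] and volume-preserving flows [13]. These results do not decide the present question. The inputs of the CGVF move all virtual coordinates by the same vector, so relative motion must come from the drift. This drift is dissipative and contains a singular interaction. Moreover, genericity says nothing about a given surface, such as the torus of revolution in [1].

In this note we answer the question for smooth, doubly periodic parametrizations, common scalar gains, and broadcast signals of unrestricted size. There are three contributions.

1. Whereas [1], [4] obtain some ordering, we show that every ordering can be imposed. From almost every state, the four broadcast scalars approximately control all $N(n+2)$ coordinates of $N$ robots in $\mathbb R^n$, for any positive gains.
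2. In contrast to the generic results [9], [11], we give a necessary and sufficient condition on the initial state for each surface that is not a product of two curves. Symmetry is a known obstruction to controllability [15]. Here the repulsion removes every symmetry that does not involve the whole team.
3. On embedded tori in $\mathbb R^3$, we reorder $N\ge3$ robots while they remain physically separated and within $O(1/k)$ of the surface. This requires a large gain $k$ and formations that are narrow in the sense of Section III-D.

We use the Lie saturation method of Jurdjevic and Kupka [14], including conjugation of the drift by fast flows (see also [12]). We also borrow the polynomial device of [8] and trigonometric brackets of the kind used in [10]. The main new observation is that the broadcast can amplify the physical positions, which then serve as addresses for the virtual coordinates.

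Section II formulates the problem and Section III solves it. Section IV works out the torus of [1], and Section V concludes.

*Notations:* The imaginary unit is $\iota$. The product $p\cdot q=p^{\mathsf T}q$ is bilinear, also for complex vectors. The mean of a periodic function over a period cell is $\langle\cdot\rangle$. The flow of a vector field $X$ is $e^{tX}$, and $\sigma^*X=(D\sigma)^{-1}X\circ\sigma$ is its pullback by $\sigma$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbf 1=\sum_i e_i$.

## II. Preliminaries

### A. CGVF with Broadcast Signals

Let $f:\mathbb R^2\to\mathbb R^n$ parametrize the desired surface $\mathcal S$, and let $F=Df$. Robot $i\in\{1,\dots,N\}$, $N\ge2$, has position $x_i\in\mathbb R^n$, virtual coordinates $\Omega_i\in\mathbb R^2$ and state $z_i=(x_i,\Omega_i)$. With common gains $k,c>0$ and a target $\Omega^*$ broadcast to all robots, the CGVF of [1] is

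$$
\begin{aligned}
\dot x_i&=F(\Omega_i)v-k\,(x_i-f(\Omega_i)),\\
\dot\Omega_i&=v+kF(\Omega_i)^{\mathsf T}(x_i-f(\Omega_i))-c\,(\Omega_i-\Omega^*)+\eta_i ,
\end{aligned}\tag{1}
$$

where

$$\eta_i=\sum_{j\ne i}\psi(\Omega_i-\Omega_j),\qquad \psi(y)=\alpha(\|y\|)\,\frac{y}{\|y\|}.$$

The propagation direction $v=(-1)^n[m_{n+2},-m_{n+1}]^{\mathsf T}$ comes from the auxiliary vector $\mathbf m$ of [1]. With safe range $r>0$, the state space is

$$\mathcal X=\mathbb R^{nN}\times\mathcal C,\qquad \mathcal C=\{\Omega:\|\Omega_i-\Omega_j\|>r\text{ for all }i\neq j\}.$$

The open set $\mathcal C$ is connected, since any path of $N$ distinct points in the plane lies in $\mathcal C$ after a sufficient dilation.

The *nominal* signals of [1] satisfy $\dot\Omega^*=v$. During a maneuver we drop this relation. A *broadcast* is any piecewise constant signal $(\Omega^*,v)\in\mathbb R^4$. All trajectories are required to stay in $\mathcal X$.

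### B. Patterns, Twins and Locked States

Write $g_i=-c\Omega_i+\eta_i$.

**Definition 1.** A configuration $\Omega\in\mathcal C$ is a *pattern* if $g_1=\dots=g_N$. If also $x_i=f(\Omega_i)$ for all $i$, the state is a *steady formation*.

Under the nominal signals, a steady formation centered at $\Omega^*$ translates with velocity $v$ in the parameter plane. Its $N!$ relabelings, or *orderings*, are again steady formations.

**Definition 2.** Robots $i$ and $j$ are *twins* if some isometry $Q$ of $\mathbb R^n$ satisfies

$$Qx_i=x_j,\qquad Qf(\Omega_i+s)=f(\Omega_j+s)\quad\text{for all }s\in\mathbb R^2 .$$

A state is *locked* if $\Omega$ is a pattern and all robots are twins.

Being twins is an equivalence relation. We call its equivalence classes simply *classes*.

**Definition 3.** The map $f$ is a *product* if, in some orthonormal coordinates $(a,b)$ of $\mathbb R^2$, it equals $\gamma_1(a)+\gamma_2(b)$ plus a constant, where $\gamma_1,\gamma_2$ take values in orthogonal subspaces.

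In $\mathbb R^3$ one factor of a product is scalar, and a periodic scalar function has a critical point. Hence no doubly periodic immersion into $\mathbb R^3$ is a product.

### C. Assumptions

The following assumptions hold throughout Section III.

**Assumption 1.** The map $f$ is smooth and periodic under a rank-two lattice $\Gamma$. Its image lies in no hyperplane, and $F$ has rank two somewhere.

**Assumption 2.** The function $\alpha:(r,\infty)\to[0,\infty)$ is locally Lipschitz, vanishes on $[R,\infty)$ for some $R>r$, and tends to infinity at $r$.

Let $\bar f=\langle f\rangle$ and expand

$$f(s)=\bar f+\sum_{\xi\in\Sigma}\hat f_\xi\, e^{\iota\xi\cdot s},$$

where $\Sigma=-\Sigma$ is the set of nonzero frequencies with $\hat f_\xi\ne0$. By Assumption 1 we can fix linearly independent $\xi_1,\xi_2\in\Sigma$, and the matrix $G=\langle FF^{\mathsf T}\rangle$ is positive definite.

We put the origin of $\mathbb R^n$ at the unique minimizer of $y\mapsto\langle\|F^{\mathsf T}(f-y)\|^2\rangle$. Thus

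$$\langle FF^{\mathsf T}f\rangle=0. \tag{2}$$

An isometry $Q$ as in Definition 2 leaves this function invariant, so it fixes the origin and is an orthogonal matrix. Comparing Fourier coefficients gives

$$Q\bar f=\bar f,\qquad Q\hat f_\xi=e^{\iota\xi\cdot(\Omega_j-\Omega_i)}\hat f_\xi. \tag{3}$$

### D. Problem Formulation

**Problem 1** (Broadcast ordering assignment). Determine the initial states from which broadcasts can bring (1) arbitrarily close to every state in $\mathcal X$, and in particular to every ordering of every steady formation.

**Remark 1.** If $f$ is affine, there are no such states. The signals $\Omega^*$ and $v$ then cancel from the equations for $x_i-x_j$ and $\Omega_i-\Omega_j$, which form a closed system. Any influence on the ordering must come from the nonlinearity of $f$.

## III. Main Technical Results

We proceed in four steps. Step 1 finds vector fields that broadcasts can imitate. Step 2 uses them to steer robots whose positions distinguish them. Step 3 shows that, on a non-product surface, every unlocked state leads to such positions. Step 4 treats maneuvers near the surface.

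### A. Vector Fields Generated by the Broadcast

Consider a control system with locally Lipschitz fields and piecewise constant inputs, whose trajectories are confined to an open set $\mathcal U$. Let $\tau(z,z')$ be the infimum of the times $t$ such that $z'$ is a limit of states reached from $z$ in time at most $t$. This function is lower semicontinuous in $z'$. By continuous dependence on initial data, it satisfies the triangle inequality.

A locally Lipschitz field $X$ on an open subset of $\mathcal U$ is *available* if $\tau(z,e^{tX}z)\le t$ along all its forward arcs. It is *fast* if all its real multiples are available, so that $\tau=0$ along its arcs in both directions. A complex field is fast if its real and imaginary parts are fast. Limits of fields are understood to be locally uniform, with a locally Lipschitz limit.

The following rules are standard [14].

**Lemma 1.**

1. *On a fixed open set, the available fields form a closed convex set containing $0$. The fast fields form a closed linear space, and adding a fast field preserves availability.*
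2. *If $X_m$ are available, $\lambda_m\to\infty$ and $X_m/\lambda_m\to Y$, then all positive multiples of $Y$ are available.*
3. *Pullback by the flow of a smooth fast field preserves available fields and fast fields, wherever the pullback is defined.*
4. *The Lie bracket of two smooth fast fields is fast.*

*Proof.* Rapid alternation of two flows approximates the flow of a convex combination in the same total time. Closedness follows from Gronwall's inequality, using the Lipschitz constant of the limit field, and lower semicontinuity of $\tau$. The rest of 1), and 2), hold for any closed convex set containing $0$.

The flow of $\sigma^*X$ is $\sigma^{-1}\circ e^{tX}\circ\sigma$, and the two outer maps cost no time. This gives 3). For 4), use $[Y,X]=\lim_{\lambda\to0}((e^{\lambda Y})^*X-X)/\lambda$ on relatively compact open sets. ∎

We specify a field on $\mathcal X$ by its components $(\dot x_i,\dot\Omega_i)$. For $w\in\mathbb R^2$ and $h:\mathbb R^2\to\mathbb R^n$, put

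$$T_w=(0,w),\quad A_h=(h(\Omega_i),0),\quad B_h=(0,Dh(\Omega_i)^{\mathsf T}x_i),\quad \bar Z=(-k(x_i-\bar f),\,g_i).$$

A *weight* is a continuous $\Gamma$-periodic function $\theta$ of mean zero. With means taken over $s$, define

$$f_\theta(\omega)=\langle\theta(s)f(\omega+s)\rangle,\qquad W_\theta(y,\omega)=\big\langle\theta(s)F(\omega+s)^{\mathsf T}(y-f(\omega+s))\big\rangle .$$

Let $\mathcal H$ be the real span of $f-\bar f$ and all $f_\theta$. Finally, set

$$Z_\theta=\bar Z+(0,\,kW_\theta(z_i)),\qquad C_{h,\theta}=\big(-Dh(\Omega_i)W_\theta(z_i),\ Df_\theta(\Omega_i)^{\mathsf T}h(\Omega_i)\big).$$

**Lemma 2.** *Confine (1) to $\mathcal U=\mathcal D\times\mathcal C$, where $\mathcal D\subset\mathbb R^{nN}$ is open. Let $h\in\mathcal H$ and $|\theta|\le1$. Then $T_w$ and $A_h$ are fast, and $Z_\theta$ is available. For $\lambda\in\mathbb R$, the field*

$$\bar Z+k\lambda\, C_{h,\theta} \tag{4}$$

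*is available on the set of states that remain in $\mathcal U$ under $x_i\mapsto x_i+th(\Omega_i)$ for all $|t|\le|\lambda|$.*

*Proof.* With $w=v+c\Omega^*$, the right side of (1) is $Z+A_{Fv}+T_w$, where

$$Z=\big(-k(x_i-f(\Omega_i)),\ kF(\Omega_i)^{\mathsf T}(x_i-f(\Omega_i))+g_i\big).$$

The vectors $v,w$ are arbitrary. So $Z$ is available, and $A_{Fv}$ and $T_w$ are fast.

The common translations $\Omega_i\mapsto\Omega_i+s$ preserve $\mathcal U$. Pulling back by them shows that $A_{F(\cdot+s)v}$ is fast. Integration along a segment gives the fast fields $A_{f(\cdot+s)-f(\cdot+s')}$. Averaging over $s'$, or over $s$ against a weight, gives $A_h$ for all $h\in\mathcal H$.

Now pull back $Z$ by the translation $s$ and add $T_{cs}$. The result is $Z$ with $f$ replaced by $f(\cdot+s)$. Average it against the probability density $1+\theta(s)$. The expression $F(\omega+s)^{\mathsf T}(y-f(\omega+s))$ is the gradient in $s$ of a periodic function, so it has mean zero. The average is therefore $Z_\theta+A_{kf_\theta}$, and $Z_\theta$ is available.

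Let $\sigma_\lambda=e^{\lambda A_h}$. The pullback of a field $(X_x,X_\Omega)$ by $\sigma_\lambda$ is $(X_x-\lambda Dh\,X_\Omega,\ X_\Omega)$, evaluated at the positions $x_i+\lambda h(\Omega_i)$. Thus $\sigma_\lambda^*\bar Z$ is affine in $\lambda$, and

$$\sigma_\lambda^*(0,W_\theta)=(0,W_\theta)+\lambda C_{h,\theta}-\lambda^2\big(Dh\,Df_\theta^{\mathsf T}h,\ 0\big).$$

Consequently $\frac12(\sigma_\lambda^*Z_\theta+\sigma_{-\lambda}^*Z_{-\theta})$ equals (4). ∎

Until the end of Section III-C we take $\mathcal U=\mathcal X$. For $\xi\in\Sigma$, define

$$\ell_\xi(z_i)=(\hat f_\xi\cdot x_i)\,e^{\iota\xi\cdot\Omega_i},\qquad \rho_\xi(x_i)=|\hat f_\xi\cdot x_i|^2,$$

and the complex fields

$$A_\xi=(\hat f_\xi e^{\iota\xi\cdot\Omega_i},\,0),\qquad B_\xi=(0,\ \ell_\xi(z_i)\,\xi).$$

**Lemma 3.** *For every $\xi\in\Sigma$ and every real polynomial $p$, the fields $A_\xi$, $B_\xi$ and*

$$\big(0,\ p(\rho_\xi(x_i))\,\xi\big) \tag{5}$$

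*are fast.*

*Proof.* The field (4) is now available everywhere for every $\lambda$. Hence $C_{h,\theta}$ is fast, and by linearity the bound on $\theta$ can be dropped.

Take $h=f-\bar f$ and let the density $1+\theta$ concentrate at $s=0$. In the limit,

$$\big(-FF^{\mathsf T}(x_i-f),\ F^{\mathsf T}(f-\bar f)\big)$$

is fast, where $f,F$ are evaluated at $\Omega_i$. Average this field over common translations. The second component is a gradient and averages to zero. By (2), the first averages to $-Gx_i$. Thus the amplification $x_i\mapsto e^{tG}x_i$ is the flow of a fast field.

Write $G=\sum_l\mu_l\Pi_l$, with spectral projections $\Pi_l$ and $\mu_1>\mu_2>\dots>0$. For $|\theta|\le1$, the pullback of $Z_\theta$ by the amplification is

$$k\sum_l e^{\mu_lt}B_{\Pi_lf_\theta}+O(1)\qquad(t\to\infty),$$

uniformly on compact sets. Lemma 1(2), applied with $\theta$ and $-\theta$, shows that $B_{\Pi_1f_\theta}$ is fast. Subtract its term and repeat with $\mu_2,\mu_3,\dots$. Summing over $l$ shows that $B_{f_\theta}$ is fast. The real and imaginary parts of $\theta=e^{-\iota\xi\cdot s}$ now give $A_\xi$ and $B_\xi$.

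These fields act on each robot separately, so their brackets can be computed for one robot. Write $\partial=\xi\cdot\nabla_\Omega$, $\ell=\ell_\xi$ and $\rho=\ell\bar\ell$. Then

$$[\rho^m\partial,\ \ell\partial]=\iota\|\xi\|^2\rho^m\ell\,\partial,\qquad [\rho^m\ell\partial,\ \bar\ell\partial]=-2\iota\|\xi\|^2\rho^{m+1}\partial .$$

Starting from $\partial=T_\xi$, induction gives every $\rho^m\partial$. ∎

### B. Steering from Marked States

Call $x\in\mathbb R^{nN}$ *marked* if, for each $l=1,2$, the numbers $\rho_{\xi_l}(x_1),\dots,\rho_{\xi_l}(x_N)$ are distinct. The unmarked positions form the zero set of a nonzero polynomial.

**Lemma 4.** *If $x$ is marked, then $\tau((x,\Omega),z')=0$ for all $\Omega\in\mathcal C$ and $z'\in\mathcal X$.*

*Proof.* The fields (5) keep $x$ fixed. By Lagrange interpolation, sums of such fields for $\xi_1$ and $\xi_2$ give the $\Omega_i$ any constant velocities. Since $\mathcal C$ is open and connected, every $(x,\Omega')$ is reached in zero time.

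From there, $A_h$ with $h=f-\bar f$ adds to $x$ any multiple of $(h(\Omega_1'),\dots,h(\Omega_N'))$. Every $N$-tuple of points is congruent modulo $\Gamma$ to an element of $\mathcal C$. We can therefore vary the entries of this vector separately, and by Assumption 1 such vectors span $\mathbb R^{nN}$. Choose a basis $y_1,\dots,y_{nN}$ among them.

The partial sums $x+\lambda_1y_1+\dots+\lambda_my_m$ are all marked unless $\lambda$ is a zero of a certain polynomial. This polynomial does not vanish at $\lambda=0$. Alternating the two operations thus reaches a dense set of positions, with arbitrary virtual coordinates, in zero time. Lower semicontinuity completes the proof. ∎

### C. Symmetry Breaking

**Lemma 5.** *Suppose $f$ is not a product, and let $z\in\mathcal X$. There is a state $z'$ with $\tau(z,z')=0$ that has the same classes as $z$ and the same differences $\Omega_i-\Omega_j$ within each class. At $z'$, each of $\rho_{\xi_1},\rho_{\xi_2}$ is nonzero and constant on every class, and takes different values on different classes.*

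*Proof.* Let $\mathcal O$ be the orbit of $z$ in $\mathcal X$ under the real and imaginary parts of all $A_\xi,B_\xi$. Then $\tau(z,\cdot)=0$ on $\mathcal O$. By the orbit theorem [16], an orbit of real-analytic fields is a connected immersed real-analytic submanifold to which the fields are tangent. In particular, a finite product of nonzero analytic functions on $\mathcal O$ is nonzero.

If $i,j$ are twins and $\delta=\Omega_j-\Omega_i$, then by (3) the map $(y,\omega)\mapsto(Qy,\omega+\delta)$ preserves $\ell_\xi$, $A_\xi$ and $B_\xi$. So on all of $\mathcal O$ they remain twins, with the same $\delta$ and equal values of $\ell_\xi$. Also, $\ell_\xi(z_i)$ is not identically zero on $\mathcal O$, because $A_{-\xi}\ell_\xi=\|\hat f_\xi\|^2$.

It remains to show that if $\rho_\xi(x_i)=\rho_\xi(x_j)$ on all of $\mathcal O$ for some $\xi\in\Sigma$, then $i,j$ are twins.

Let $\mathcal E$ be the algebra of complex-valued real-analytic functions $\varphi$ of one robot's state with $\varphi(z_i)=\varphi(z_j)$ on $\mathcal O$. It is closed under conjugation and under the derivations $A_\zeta,B_\zeta$. It also allows cancellation: if $\varphi$ and $\varphi\varphi'$ lie in $\mathcal E$ and $\varphi(z_i)\not\equiv0$, then $\varphi'\in\mathcal E$. Put

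$$\beta_{\xi\zeta}=A_\zeta\ell_\xi=(\hat f_\xi\cdot\hat f_\zeta)\,e^{\iota(\xi+\zeta)\cdot\Omega}.$$

We first show that $\rho_\xi\in\mathcal E$ implies $\ell_\xi\in\mathcal E$. With $q=\|\hat f_\xi\|^2$ and $\beta=\beta_{\xi\xi}$, the algebra contains

$$\chi:=A_\xi\rho_\xi=q\ell_\xi+\beta\bar\ell_\xi,\qquad A_\xi\chi=2q\beta,\qquad q\chi-\beta\bar\chi=(q^2-|\beta|^2)\,\ell_\xi .$$

If the constant $|\beta|$ is less than $q$, this proves the claim. Otherwise $\hat f_\xi$ is a complex multiple of a real vector, and then $\chi=2q\ell_\xi$.

Thus $\Sigma'=\{\xi\in\Sigma:\ell_\xi\in\mathcal E\}$ is nonempty and symmetric. Suppose $\xi\in\Sigma'$ and $\zeta\in\Sigma\setminus\Sigma'$. Since

$$B_\zeta\ell_\xi=\iota(\xi\cdot\zeta)\,\ell_\xi\ell_\zeta\in\mathcal E,$$

cancellation forces $\xi\cdot\zeta=0$. Then $\beta_{\xi\zeta}$ and $B_\zeta\beta_{\xi\zeta}=\iota\|\zeta\|^2\beta_{\xi\zeta}\ell_\zeta$ both lie in $\mathcal E$, which forces $\hat f_\xi\cdot\hat f_\zeta=0$. Splitting the Fourier series along $\Sigma'$ would exhibit $f$ as a product. Hence $\Sigma'=\Sigma$, and all $\ell_\xi$ and $\beta_{\xi\zeta}$ agree at $z_i$ and $z_j$.

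With $h=f-\bar f$, this says that for all $s,s'$,

$$h(\Omega_i+s)\cdot h(\Omega_i+s')=h(\Omega_j+s)\cdot h(\Omega_j+s'),\qquad x_i\cdot h(\Omega_i+s)=x_j\cdot h(\Omega_j+s).$$

The first identity gives an orthogonal $Q$ with $Qh(\Omega_i+s)=h(\Omega_j+s)$. The second gives $Qx_i=x_j$, since the values of $h$ span $\mathbb R^n$. The isometry $y\mapsto\bar f+Q(y-\bar f)$ carries $f(\Omega_i+\cdot)$ to $f(\Omega_j+\cdot)$. As in Section II-C, it fixes the origin, so it equals $Q$. Hence $i,j$ are twins. ∎

The fields $A_\xi,B_\xi$ cannot separate twins. For this we use the coordination term.

**Lemma 6.** *Suppose $f$ is not a product and $z$ is not locked. For every $t_0>0$ there is a state $z'$ with marked positions and $\tau(z,z')<t_0$.*

*Proof.* Among the states $z'$ with $\tau(z,z')<t_0$, choose one with the largest number of classes. If this number is one, choose $z$ itself. Apply Lemma 5 to the chosen state, and call the result $(x,\Omega)$. We must show that all its classes are singletons.

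Consider the configurations in $\mathcal C$ obtained from $\Omega$ by translating each class separately, and let $\mathcal M$ be the connected component containing $\Omega$. By interpolation with the fields (5), all states in $\{x\}\times\mathcal M$ are reached in zero further time. They all have the same classes.

*Twins feel equal forces.* We claim that $g_i=g_j$ on $\mathcal M$ whenever $i,j$ are twins. Otherwise, follow $\bar Z$ from a state where $g_i\ne g_j$. By (3), the relation $x_j=Qx_i$ persists, and

$$\ell_\xi(z_j(t))=\ell_\xi(z_i(t))\,\exp\big(\iota t\,\xi\cdot(g_j-g_i)+o(t)\big).$$

For $\xi=\xi_1$ or $\xi=\xi_2$ the two values differ at small $t>0$, so $i,j$ are no longer twins. Robots from different classes still have different values of $\rho_{\xi_1}$. The number of classes has increased, a contradiction.

If there were only one class, $\Omega$ would be a pattern and a translate of the initial configuration, and $z$ would be locked. So there are at least two classes.

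Let $i,j$ belong to a class $I$. For another class $J$, put

$$\Delta_J=\sum_{l\in J}\big(\psi(\Omega_i-\Omega_l)-\psi(\Omega_j-\Omega_l)\big).$$

By the claim, $\sum_{J\ne I}\Delta_J$ is constant on $\mathcal M$. Each $\Delta_J$ depends only on the translation of $J$ relative to $I$, and locally these translations vary independently. Therefore

$$\Delta_J\text{ is constant on }\mathcal M\text{ for all }J\neq I\text{ and all }i,j\in I. \tag{6}$$

*Contact contradicts (6).* Suppose some class is not a singleton. Choose a unit vector $u$ such that the numbers $u\cdot\Omega_l$ are distinct, and no line $\Omega_l+\mathbb Ru$ has distance exactly $r$ from another point $\Omega_{l'}$. This excludes only finitely many directions.

Among the robots in non-singleton classes, let $i$ maximize $u\cdot\Omega_i$. Let $I$ be its class, and take $j\in I\setminus\{i\}$. Slide $I$ in the direction $u$, keeping the other classes fixed.

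Suppose first that some distance reaches $r$. At the first such moment, let $J$ be a class touched by $I$. By the choice of $u$, every touched robot lies strictly ahead of the robot touching it. So the force of $J$ on a touching member of $I$ has $u$-component tending to $-\infty$. By (6), both $i$ and $j$ must then touch $J$. The robot $l\in J$ touched by $i$ lies ahead of $i$, so $J=\{l\}$ by the choice of $i$. But then $\psi(\Omega_i-\Omega_l)$ and $\psi(\Omega_j-\Omega_l)$ diverge along different unit vectors. Their difference is unbounded, contrary to (6).

Suppose instead that no distance reaches $r$. Then $\mathcal M$ contains all translates of $I$ whose members are more than $r$ ahead of all other robots in the direction $u$. Within this half-plane of translates, let the rearmost member of $I$ approach the foremost other robot along the direction $-u$. Only this one distance tends to $r$. The force on one member of $I$ diverges while the forces on the others stay bounded, again contrary to (6). ∎

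### D. Reordering Near the Surface

In this subsection $n=3$, and $f$ induces an embedding of $\mathbb R^2/\Gamma$.

**Lemma 7.** *There are nonparallel $\xi,\zeta\in\Sigma$ with $\hat f_\xi\cdot\hat f_\zeta\ne0$.*

*Proof.* Otherwise, group the Fourier series by the direction of the frequency. This writes $f-\bar f$ as a sum of periodic curves in mutually orthogonal subspaces, each depending on its own linear coordinate. In $\mathbb R^3$ there are either two summands, one of them scalar, or three scalar summands. In both cases there is a point at which all summands but one have zero derivative. There $F$ has rank at most one, a contradiction. ∎

Fix such a pair, and put $\nu=\|\xi+\zeta\|$ and $P=2\pi/\nu$. Use orthonormal coordinates $\Omega_i=(a_i,b_i)$ with the $a$-axis along $\xi+\zeta$. A configuration in $\mathcal C$ is *narrow* if

$$0<|a_i-a_j|<P\qquad\text{for all }i\ne j .$$

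A configuration of diameter less than $P$ is narrow in all but finitely many orientations, and relabeling preserves narrowness.

Let $\mathcal C'\subset\mathcal C$ be the open set where $\Omega_i-\Omega_j\notin\Gamma$ for all $i\neq j$, that is, where the points $f(\Omega_i)$ are distinct. Lattice vectors have $a$-coordinate in $P\mathbb Z$, so $\mathcal C'$ contains all narrow configurations. On $\mathcal C'$ we consider the *reduced system*

$$\dot\Omega_i=g_i+w_0+w_1\cos\nu a_i+w_2\sin\nu a_i , \tag{7}$$

with piecewise constant inputs $w_0,w_1,w_2\in\mathbb R^2$.

**Lemma 8.** *Let $N\ge3$ and $r<P$. From any narrow configuration, system (7) can be steered within $\mathcal C'$ arbitrarily close to any other narrow configuration.*

*Proof.* Let $\mathcal R$ be the closure in $\mathcal C'$ of the reachable set. It is forward invariant under the available fields of (7). The drift $g$ is available and the input fields are fast. Since

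$$[e^{\iota\nu a}\partial_a,\ e^{\iota m\nu a}\partial_b]=\iota m\nu\, e^{\iota(m+1)\nu a}\partial_b,$$

the field $\varphi(a)\partial_b$ is fast for every trigonometric polynomial $\varphi$ of period $P$. By interpolation, the $b_i$ of a narrow configuration can be moved independently within $\mathcal C$.

*Changing $b$.* Perturb the $b_i$ to make them distinct, and dilate them until all their gaps exceed $R$. Such vectors $b$ with a given order form a convex set. We may now apply the flows of $\pm\sin(\nu(a-a_0))\partial_a$. They preserve narrowness, since they are increasing in $a$ and commute with translation by $P$.

Let $i,j$ be consecutive in the order of $b$, and take $a_0=(a_i+a_j)/2$. The flow with the plus sign drives $|a_i-a_j|$ toward $P$. Once this distance exceeds $r$, exchange $b_i$ and $b_j$, and then undo the flow. All these moves are reversible. Hence, for a narrow configuration, membership in $\mathcal R$ depends only on $a=(a_1,\dots,a_N)$. Let $\mathcal R_a$ be the resulting set of vectors. It is relatively closed among narrow vectors.

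The flow with the minus sign, centered at the midpoint of the range of the $a_i$, reversibly makes all $|a_i-a_j|$ less than $r$. It therefore suffices to consider such vectors. The hyperplanes $a_i=a_j$ divide them into $N!$ open convex chambers.

*Moving within a chamber.* Fix $a$ in a chamber. If all robots are far apart, the $a$-component of $g$ is $-ca$. If only $i,j$ interact, at a distance close to $r$, it is

$$-ca+\lambda\,\mathrm{sgn}(a_i-a_j)(e_i-e_j),$$

with $\lambda$ as large as we wish. Common translations give the velocities $\pm\mathbf 1$.

Suppose $y\in\mathbb R^N$ has nonpositive inner product with all these velocities. Then $y\cdot\mathbf 1=0$, $y\cdot a\ge0$, and $(a_i-a_j)(y_i-y_j)\le0$ for all $i,j$. But

$$\sum_{i<j}(a_i-a_j)(y_i-y_j)=N\,a\cdot y\ge0 .$$

So all terms vanish, and $y=0$.

If $\mathcal R_a$ met a chamber without containing it, some point $a'\notin\mathcal R_a$ would have a nearest point $a\in\mathcal R_a$ inside the chamber. One of the above velocities at $a$ has positive inner product with $a'-a$. Following it for a short time gives a nearer point of $\mathcal R_a$, a contradiction.

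*Crossing a wall.* Consider two adjacent chambers, and a point of their common wall at which $a_i=a_j$ is the only equality. Take a third robot $l$. Choose $b$ so that the configuration lies in $\mathcal C'$ and only $i,l$ interact, with nonzero force. This configuration is a limit of narrow ones from either chamber, so it lies in $\mathcal R$ if either chamber lies in $\mathcal R_a$. Under $g$ we have $\dot a_i-\dot a_j\ne0$. Letting $l$ interact with $j$ instead reverses the sign. Thus both chambers are entered, and by repetition all chambers lie in $\mathcal R_a$. ∎

**Lemma 9.** *Let $\Omega(t)$, $0\le t\le t_1$, be a trajectory of (7) in $\mathcal C'$, and let $\varepsilon>0$. There are $M,d,k_0>0$ such that for each $k\ge k_0$ some broadcast steers (1) from $(f(\Omega_i(0)),\Omega_i(0))_i$ to within $\varepsilon$ of $(f(\Omega_i(t_1)),\Omega_i(t_1))_i$, while at all times*

$$\operatorname{dist}(x_i,\mathcal S)<M/k,\qquad \|x_i-x_j\|>d\quad(i\ne j). \tag{8}$$

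*Proof.* For the complex modes $f_\theta=\hat f_\xi e^{\iota\xi\cdot\Omega}$ and $h=\hat f_\zeta e^{\iota\zeta\cdot\Omega}$,

$$Df_\theta^{\mathsf T}h=\iota(\hat f_\xi\cdot\hat f_\zeta)\,e^{\iota\nu a}\,\xi .$$

Exchanging the two modes replaces the last factor by $\zeta$. By Lemma 7, each field $w_1\cos\nu a+w_2\sin\nu a$ is therefore a finite linear combination of real fields $Df_\theta^{\mathsf T}h$ with $|\theta|\le1$ and $h\in\mathcal H$. Rescaling the functions $h$ makes the combination convex. The given input takes finitely many values, so all the functions $h$ needed are bounded by one constant $M_1$, independent of $k$.

On each interval where the input is constant, take the corresponding convex combination of the fields $\bar Z+C_{h,\theta}$, and add $T_{w_0}+A_{k(f-\bar f)}$. The $\Omega$-equation of the resulting field is exactly (7). Along the given trajectory, $\Phi_i=x_i-f(\Omega_i)$ satisfies

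$$\|\dot\Phi_i+k\Phi_i\|\le M_0(1+\|\Phi_i\|),\qquad \Phi_i(0)=0,$$

with $M_0$ independent of $k$. Hence $\|\Phi_i\|\le2M_0/k$ when $k\ge2M_0$.

Let $M=2M_0+M_1+1$, and let $2d$ be the least distance between two of the points $f(\Omega_i(t))$ over $[0,t_1]$. Let $\mathcal D$ be the set of positions satisfying (8). For large $k$, the trajectory just constructed stays in $\mathcal D\times\mathcal C$ even if each $x_i$ is displaced by at most $M_1/k$. By Lemma 2 with $\lambda=1/k$, and Lemma 1, the fields used are available near this trajectory for the system confined to $\mathcal D\times\mathcal C$. Its endpoint is thus a limit of states reached under the constraint (8). Enlarging $k_0$ makes the final errors $\Phi_i$ as small as required. ∎

### E. Broadcast Ordering Assignment

Call a state $z$ *controllable* if, for every $t_0>0$, the states reached from $z$ by broadcasts in time at most $t_0$ are dense in $\mathcal X$.

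**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\ge2$ and $k,c>0$ be arbitrary.*

1. *The controllable states of (1) include an open dense subset of $\mathcal X$ of full measure.*
2. *From a locked state, no broadcast changes any difference $\Omega_i-\Omega_j$.*
3. *If $f$ is not a product, a state is controllable if and only if it is not locked. This applies to every smooth doubly periodic immersion into $\mathbb R^3$.*

*Proof.* Part 1) is Lemma 4.

For 2), let $\delta_i=\Omega_i(0)-\Omega_1(0)$, and let $Q_i$ be the orthogonal matrix relating robot $1$ to robot $i$. Given a broadcast, solve the equations of robot $1$ with $\eta_1$ frozen at its initial value. Put $z_i=(Q_ix_1,\Omega_1+\delta_i)$. We have $f(\cdot+\delta_i)=Q_if$ and $F(\cdot+\delta_i)=Q_iF$, and $g_i=g_1$ at every translate of a pattern. So these functions solve (1), and uniqueness proves the claim.

Part 3) follows from 2) and Lemmas 4 and 6. ∎

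**Theorem 2.** *Let $f$ induce a smooth embedding of $\mathbb R^2/\Gamma$ in $\mathbb R^3$, let Assumption 2 hold, and let $N\ge3$, $c>0$ and $r<P$. For any two narrow configurations $\Omega^0,\Omega^1$ and any $\varepsilon>0$, there are $M,d,k_0>0$ with the following property. For every $k\ge k_0$, some broadcast steers (1) from $(f(\Omega^0_i),\Omega^0_i)_i$ to within $\varepsilon$ of $(f(\Omega^1_i),\Omega^1_i)_i$, while (8) holds throughout. In particular, $\Omega^1$ may be any relabeling of $\Omega^0$.*

*Proof.* Use Lemma 8 to steer (7) sufficiently close to $\Omega^1$, and apply Lemma 9 to that trajectory. ∎

**Remark 2.** An assigned ordering can be kept by returning to the nominal signals. Let

$$V=\frac k2\sum_i\|x_i-f(\Omega_i)\|^2+\frac c2\sum_i\|\Omega_i-\Omega^*\|^2+\sum_{i<j}\int_{\|\Omega_i-\Omega_j\|}^R\alpha(s)\,ds .$$

This is the Lyapunov function of [1], with each pair counted once. When $\dot\Omega^*=v$,

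$$\dot V=-k^2\sum_i\|x_i-f(\Omega_i)\|^2-\sum_i\|\dot\Omega_i-v\|^2 .$$

Suppose the chosen formation is a strict local minimum of $V$ up to rotation about $\Omega^*$. A team steered close enough to it then stays close to it forever, up to rigid motion of the parameter plane. The identity holds for time-varying $v$ as well, so leaving such a formation requires $\dot\Omega^*\ne v$.

**Remark 3.** The broadcasts above are open-loop and depend on the initial state. We give no bound on their amplitude or switching rate, or on the speeds of the robots. In Theorem 1 only the virtual separation is guaranteed, and the robots may move far from the surface. Theorem 2 bounds the distance to $\mathcal S$, but does not assert that $x_i-f(\Omega_i)$ stays small, since the virtual coordinates make rapid common excursions.

## IV. Example

The simulations in [1] use $N=22$, $k=0.6$, $c=3$, $r=0.4$, $R=0.6$ and

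$$f(\omega_1,\omega_2)=\big((6+2\cos\omega_1)\cos\omega_2,\ (6+2\cos\omega_1)\sin\omega_2,\ 2\sin\omega_1\big).$$

Here (2) holds and $G=\operatorname{diag}(20,20,2)$. Three of the Fourier coefficients are

$$\hat f_{(1,0)}=(0,0,-\iota),\qquad \hat f_{(0,1)}=3(1,-\iota,0),\qquad \hat f_{(1,1)}=\tfrac12(1,-\iota,0).$$

Thus $\rho_{(1,0)}(x_i)=x_{i,3}^2$ and $\rho_{(0,1)}(x_i)=9(x_{i,1}^2+x_{i,2}^2)$. The fields (5) address the first virtual coordinate of a robot by its squared height, and the second by its distance from the axis.

A parameter shift realized by an isometry must preserve $\|\partial f/\partial\omega_2\|=6+2\cos\omega_1$, so its first component lies in $2\pi\mathbb Z$. Every such shift is realized by a rotation about the axis. A steady formation is therefore locked exactly when all robots lie on one parallel $\omega_1=\text{const}$. By Theorem 1, with the gains of [1] unchanged, every other steady formation can be brought arbitrarily close to each of its $22!$ orderings.

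Finally, $\hat f_{(1,1)}\cdot\hat f_{(0,-1)}=3$, so we may take $a=\omega_1$ and $P=2\pi>r$. For sufficiently large $k$, Theorem 2 reorders every formation whose first virtual coordinates are distinct and span less than $2\pi$, without collisions and close to the torus.

## V. Conclusion

We have shown that the ordering left open by the CGVF can be chosen through its two shared signals, when the parametrization is doubly periodic and the signals are unrestricted. On non-product surfaces, the locked states are the only exceptions. On embedded tori in $\mathbb R^3$, a large surface gain allows narrow formations of at least three robots to be reordered near the surface without collisions. The exact exceptional set for products, and the reachable orderings under bounded robot speeds, remain open.
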